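# Deterministic Submodular Maximization over a Matroid Cannot Beat 1/4 with One Gain Query per Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QuickSwap algorithm obtains a $1/4$ approximation for monotone submodular maximization under a matroid constraint from one marginal gain per element. We prove that no deterministic algorithm that learns the function in this way achieves $1/4+\varepsilon$. The bound holds even if the algorithm knows the matroid, chooses the order of the elements, has unlimited time and memory, and measures each gain against any set it likes. It also allows unlimited further gain queries on $\delta(\varepsilon)n$ of the $n$ elements.

For non-monotone functions, we consider deterministic algorithms in which each value query adds one element to an earlier query or to the empty set. They need more than $2n-4k$ queries to beat the ratio $1/k$ under a size constraint $k$. With $2n$ such queries we obtain $1/8$ for every matroid, improving on $1/11.66$. Our lower bounds do not cover randomized algorithms or unrestricted value queries.

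## 1 Introduction

**Maximization with few queries.** We write MSM for the problem of maximizing a monotone submodular function under a matroid constraint, and GSM for the version in which the function need not be monotone. The best ratio for MSM with polynomially many value queries is $1-1/e$ [2, 13]. Terao [15] recently came within $\varepsilon$ of it deterministically, using $\tilde O(n)\cdot 2^{O(1/\varepsilon)}$ queries. Much less is known when only one or two queries per element are affordable.

**One or two queries per element.** Balkanski, DiSilvio, Kuhnle and Peng [1] showed that QuickSwap achieves $1/4$ for MSM in exactly $n$ queries. The same algorithm was found earlier by Dütting et al. [7]. For GSM, two coupled copies give $1/(6+4\sqrt2)\approx 1/11.66$ with two queries per element [1].

All that QuickSwap learns about an element $e$ is one marginal gain $f(e\mid T)$. The same is true of the algorithm of Chakrabarti and Kale [3], which also achieves $1/4$. Both algorithms leave much freedom unused: they accept an arbitrary order, choose $T$ by a fixed rule, and forget rejected elements. On simple matroids, one gain per element does give more. Processing a partition matroid part by part yields $1/2$ [8], and a large size constraint admits a ratio approaching $(1-1/e)/2$ [11].

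<p align="center"><i>Can one marginal gain per element give more than 1/4 for MSM, and does GSM need the second query?</i></p>

**Our results.** Our main result answers the first question for deterministic algorithms. A *gain query on $e$* returns $f(e\mid T)$ for a set $T$ of the algorithm's choice.

**Theorem.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. A deterministic algorithm for MSM that uses only gain queries, and queries at most $\delta n$ elements more than once, has approximation ratio at most $1/4+\varepsilon$.*

Thus QuickSwap is optimal in this class. The hard matroid is linear and is fixed in advance, and the hard functions are weighted coverage functions. The set $T$ may be infeasible and may contain elements that have not been queried yet.

For the second question, call an algorithm *incremental* if each of its value queries adds one element to the empty set or to an earlier query. This is how the algorithms of [1] obtain each gain from a single value query.

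**Theorem.** *Under a size constraint $k$, a deterministic incremental algorithm for GSM with at most $2n-4k$ queries has approximation ratio at most $1/k$.*

The best singleton already gives $1/k$ with $n$ queries. For $k=o(n)$, the next $n-o(n)$ incremental queries therefore bring no improvement in the worst case. At $2n$ queries, we improve the ratio of [1].

**Theorem.** *There is a deterministic incremental $1/8$-approximation algorithm for GSM with $2n$ value queries.*

### 1.1 Related work

**Lower bounds for value queries.** Kuhnle [11] and Li et al. [12] showed that a constant ratio under a size constraint $k$ needs $\Omega(n/k)$ value queries. Peng and Rubinstein [14] strengthened this to $\tilde\Omega(n)$. Deterministic algorithms need $\Omega(n^{4/3})$ queries to reach exactly $1-1/e$ [10]. These bounds allow arbitrary value queries, which ours do not. However, they do not exclude a ratio of $1/2$ with one gain per element.

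**Relationship to Chan et al. [4].** The closest earlier result is a bound of $1/4$ for online maximization with free disposal over partition matroids. There the adversary chooses the order and discarded elements are lost. The algorithm is deterministic and may accept an element only if the value of its solution strictly increases.

Our instances share their accounting with that setting and with the tight example for QuickSwap in [1]: values grow geometrically, and the optimum collects everything that was accepted along with a final rejected offer. The recurrence in Lemma 2.2 is the classical one from online bidding [6].

Two difficulties are new. First, our algorithms choose the order, so partition matroids cannot work. We use a vector space over a large field, in which no order can exhaust the part that the adversary needs next. Second, our algorithms need not accept or reject anything. We recover these decisions from the sets $T$ by Ramsey's theorem.

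**Relationship to Balkanski et al. [1].** Our algorithm for GSM modifies theirs. Maintaining two disjoint solutions is also the approach of [5, 9]. In [1], an element is offered only to the copy with the larger gain. We let both copies bid, and compare gains only if both want the element.

### 1.2 Preliminaries

All functions $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ are submodular with $f(\emptyset)=0$, and $n=|\mathcal N|$. We write $f(e\mid T)=f(T+e)-f(T)$ and $w(X)=\sum_{e\in X}w(e)$. In a gain query on $e$, the set $T\subseteq\mathcal N-e$ is called the *context*. In a *coverage function*, each element covers some weighted items, and $f(X)$ is the total weight covered by $X$. Such functions are monotone and submodular.

We use a standard fact about matroid exchanges. Let $H$ be independent, let elements have priorities $\pi\ge0$, and put $H_{\ge t}=\{h\in H:\pi(h)\ge t\}$. Suppose that $H+e$ contains a circuit, and let $h$ have the least priority among the circuit's elements other than $e$. Replacing $h$ by $e$ is a *legal swap* if $\pi(e)\ge\pi(h)$.

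**Lemma 1.1.**

(a) *Additions and legal swaps never shrink $\operatorname{span}(H_{\ge t})$, for any $t$.*

(b) *Let $I$ be independent and $\theta:I\to\mathbb R_{\ge0}$. If $e\in\operatorname{span}(H_{\ge\theta(e)})$ whenever $\theta(e)>0$, then $\theta(I)\le\pi(H)$.*

*Proof.* (a) If the removed element has priority at least $t$, then so does the rest of its circuit, which spans it.

(b) For $t>0$, the independent set $\{e\in I:\theta(e)\ge t\}$ lies in $\operatorname{span}(H_{\ge t})$. So it has at most $|H_{\ge t}|$ elements. Integrate over $t$. ∎

## 2 A tight lower bound for MSM with one gain query per element

Fix $\alpha\in(1,4)$. We first build an adversary on a matroid whose size depends only on $\alpha$. For now, every element $e$ is queried exactly once, in any adaptive order. We denote its context by $T_e$ and the answer by $w(e)$.

**Parameters.** Choose $\beta\in(\alpha,4)$ and $\gamma>1$ with $\lambda=\beta\gamma<4$. Put $\eta=1-\alpha/\beta$ and $x_j=\gamma^j$. Choose positive integers $t,L,J$, in this order, with
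$$4(\lambda/4)^t\le1,\qquad x_L\ge4^tx_1,\qquad x_J\ge4x_L.$$

By Ramsey's theorem there is a number $R(d)$ such that every $4$-coloring of the pairs of $R(d)$ points has a monochromatic set of size $d$. Choose $d\ge2$ large, and then a large multiple $k$ of $d$, so that $b=J(3k/d+R(d))$ satisfies
$$(2J+18)\,b\,x_J\le\eta k-1.\tag{1}$$
This is possible because $b/k\to3J/d$ as $k\to\infty$. Finally, put $K=3kJx_J$ and choose a prime $q>1+3kJ+2^{3kJ}$.

The matroid $\mathcal M_0$ has ground set $E=\mathbb F_q^k\setminus\{0\}$, and independence is linear independence.

**Description of the adversary.** The adversary maintains $k$ *slots*, each either open or closed. Every slot has a *holder*, and the holders form a basis $H$ of $\mathbb F_q^k$. Initially all slots are open, and their holders are dummy copies of the unit vectors, with weight and priority $0$. Informally, $H$ is the best solution whose value the algorithm can certify. A slot is closed once the algorithm is behind on it by a factor $\beta$.

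There are $J$ phases. Let $V_j$ be the span of the holders of the open slots at the start of phase $j$, and let $k_j=\dim V_j$. Phase $j$ has four steps.

*Step 1: answering.* A queried element $e$ is declared *positive* if both of the following hold:

- $e\in V_j$;
- $e$ is not spanned by any set of fewer than $k_j$ earlier positive elements, from this phase or previous ones.

A positive element receives $w(e)=x_j$, and any other element receives $0$. The step ends when the phase has $3k$ positive elements. Call their set $B_j$, and call the last of them $z_j$.

*Step 2: forming blocks.* For $e,e'\in B_j-z_j$ with $e$ queried first, color the pair by the truth values of $e\in T_{e'}$ and $e'\in T_e$. Remove monochromatic sets of size $d$ until fewer than $R(d)$ elements remain. Each removed set is a *block* of one of three kinds.

- In a *loose* block, no member is in the context of another.
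- In a *mutual* block, every member is in the context of every other.
- A *chain* can be ordered from bottom to top so that each member's context contains all members below it and none above it.

Each remaining element becomes a loose block by itself, and $\{z_j\}$ is declared a mutual block. All phases together have at most $b$ blocks. Let $A$ be the union of all chains and $P$ the union of all mutual blocks. We call the elements of $P$ *pinned*.

*Step 3: updating holders.* Give priority $\pi(e)=2x_J$ to the elements of $P\cap B_j$ and $\pi(e)=x_j$ to those of $A\cap B_j$. Offer these elements to $H$ one at a time, pinned elements first. When $e$ is offered, let $h$ be a holder of least priority in the circuit of $H+e$. If $\pi(e)>\pi(h)$, then $e$ replaces $h$ in its slot.

Since $e\in V_j$, the circuit involves only open slots, and their span stays $V_j$. A pinned holder is never replaced, and each slot changes its holder at most once per phase.

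*Step 4: closing slots.* For a slot $s$, let $w(s)$ be the weight of its holder. Let $c(s)$ be the total weight of the elements of $A$ that hold or have held $s$. If $j<J$, close every open slot whose holder is not pinned and which satisfies
$$c(s)+x_j\ge\beta w(s).\tag{2}$$
If $j=J$, close all open slots and answer $0$ to every later query.

Note that $V_1\supseteq V_2\supseteq\cdots$. We write $j(s)$ for the phase in which $s$ closes.

**Description of the function.** Let $S$ be the independent set returned by the algorithm. We define a coverage function $f_S$. Elements that are not positive cover nothing. Every positive element $e$ *owns* and covers an item of weight $w(e)$. These items are distinct and nothing else is covered, with two exceptions.

- In each loose block $D$, all members of $D\cap S$ own the same item.
- Each chain $D$ is split into two *sides*, $D\cap S$ and $D\setminus S$. A member of $D$ also covers the items of all members below it on its own side.

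The item owned by $e$ is covered by no element of $T_e$. Every other item covered by $e$ is owned by an element of $T_e$. Hence
$$f_S(e\mid T_e)=w(e)\qquad\text{for all }e\in E.\tag{3}$$

### 2.1 Overview of analysis

We state four lemmas, derive the lower bound from them, and then prove them in Sections 2.2–2.5. The first says that no query order can stall the adversary.

**Lemma 2.1.** *If every element of $E$ is queried, then all $J$ phases are completed.*

From now on, $H$, $c(s)$ and $w(s)$ denote final values unless stated otherwise. The second lemma gives a gap of $\beta$ in every slot.

**Lemma 2.2.** *Every slot $s$ satisfies $c(s)+x_{j(s)}\ge\beta w(s)$.*

The last two lemmas transfer this gap to $f_S$.

**Lemma 2.3.** *If $S$ omits at most one member of each mutual block, then $f_S(S)\le\sum_s w(s)+4bx_J$.*

**Lemma 2.4.** *Some independent set $O$ satisfies $f_S(O)\ge\sum_s\big(c(s)+x_{j(s)}\big)-(2J+2)bx_J$.*

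**Proposition 2.5.** *Suppose that each element of $E$ is queried once. Then $w(E)\le K$. Moreover, for every independent $S$ there are a coverage function $f$ that agrees with all answers and an independent set $O$ such that $f(O)\ge\alpha f(S)+1$.*

*Proof.* There are $3kJ$ positive elements, each of weight at most $x_J$. So $w(E)\le K$.

Suppose that $S$ omits two members $e,e'$ of one mutual block. Take the modular function $w$ and add an item of weight $\alpha K+1$ that is covered only by $e$ and $e'$. Each of them is in the context of the other, so no answer changes. Since $f(S)\le K$, we can take $O=\{e\}$.

Otherwise take $f=f_S$, which agrees with the answers by (3). Lemma 2.2 gives
$$c(s)+x_{j(s)}-\alpha w(s)\ge\eta\big(c(s)+x_{j(s)}\big)\ge\eta$$
for each of the $k$ slots. By Lemmas 2.3 and 2.4, the bound $\alpha<4$, and (1),
$$f(O)-\alpha f(S)\ge\eta k-(2J+18)bx_J\ge1.\qquad∎$$

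**Theorem 2.6.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, some loopless linear matroid on $n$ elements has the following property. Let a deterministic algorithm access $f$ only by gain queries and, on every input, query at most $\delta n$ elements more than once. Then on some coverage function its output $S$ satisfies $f(S)<(1/4+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Choose $\alpha\in(1,4)$ with $1/\alpha\le1/4+\varepsilon$. Put $n_0=|E|$ and $\delta=1/(4n_0(1+\alpha K))$. For $n\ge n_0$, take the direct sum of $m=\lfloor n/n_0\rfloor\ge n/(2n_0)$ copies of $\mathcal M_0$. Pad it to $n$ elements with coloops that cover nothing.

Run a separate adversary in each copy. Pass the first query on an element to the adversary of its copy, with the context restricted to that copy. Answer repeated queries by the same number $w(e)$. These answers are those of a nonnegative modular function. So the algorithm halts, and it repeats queries in only $r\le\delta n$ copies. After it returns $S$, pass every unqueried element to its adversary with the empty context.

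Let $f$ be a sum of one function per copy. In the $r$ copies with a repeated query, use the modular function $w$. In the other copies, use Proposition 2.5 with the part of $S$ in that copy. Then $f$ is a coverage function that agrees with every answer, so the algorithm returns $S$ on $f$. Finally,
$$\mathrm{OPT}-\alpha f(S)\ge(m-r)-r\alpha K\ge\frac{n}{4n_0}>0.\qquad∎$$

The result can also be stated in terms of the total number of queries.

**Corollary 2.7.** *With $\varepsilon,\delta,n$ as above, let a deterministic algorithm for MSM use only gain queries, make at most $(1+\delta)n$ of them, and return only elements that it has queried. Then its ratio is at most $1/4+\varepsilon$.*

*Proof.* Suppose that some element $e$ is never queried on some input. Adding a huge modular weight to $e$ changes no answer, and $e$ is not returned, so the ratio is arbitrarily small. Otherwise, at most $\delta n$ elements are queried more than once on every input, and Theorem 2.6 applies. ∎

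### 2.2 Proof of Lemma 2.1

When $z_i$ is offered, either it becomes a holder or all holders in its circuit are pinned. In both cases it is spanned by pinned holders, whose slots stay open until the end of phase $J$. Thus $z_i\in V_j$ for every later phase $j$. In particular, $k_j\ge1$ in every phase.

Suppose that the elements run out during Step 1 of phase $j$. Let $v\in V_j$ be nonzero and not positive. It was queried in some phase $i\le j$, and $v\in V_j\subseteq V_i$. So $v\in\operatorname{span}(X)$ for a set $X$ of fewer than $k_i$ positive elements queried before $v$.

We claim that $\operatorname{span}(X)$ does not contain $V_j$. If $i=j$, its dimension is too small. If $i<j$, then all of $X$ was queried before $z_i$. Since $z_i$ was declared positive in phase $i$, we have $z_i\notin\operatorname{span}(X)$, whereas $z_i\in V_j$.

Hence $\operatorname{span}(X)$ contains at most $|V_j|/q$ vectors of $V_j$. There are at most $3kJ$ positive elements, and so at most $2^{3kJ}$ sets $X$. Therefore
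$$|V_j|\le1+3kJ+2^{3kJ}|V_j|/q.$$
Multiplying by $q/|V_j|\le1$ gives $q\le1+3kJ+2^{3kJ}$, which contradicts the choice of $q$. ∎

### 2.3 Proof of Lemma 2.2

We first show that after phase $L$, every open slot has a pinned holder. Suppose that $s$ is a counterexample. Then $s$ failed test (2) in each of the phases $1,\dots,L$.

Let $a_1<\dots<a_m$ be the weights of its non-dummy holders in these phases, and let $\sigma_i=a_1+\dots+a_i$. A slot with a dummy holder passes (2). So $s$ received a holder in phase $1$, and $a_1=x_1$.

Let $i<m$. In the phase before the holder of weight $a_{i+1}$ arrived, the failure of (2) reads $\sigma_i+a_{i+1}/\gamma<\beta a_i$. Thus
$$\sigma_{i+1}\le\gamma\sigma_i+a_{i+1}<\lambda a_i.\tag{4}$$
Put $\rho_i=\sigma_{i+1}/\sigma_i>1$. Then $\rho_1<\lambda$. For $2\le i<m$, inequality (4) and the bound $1-1/\rho\le\rho/4$ give
$$\rho_i<\lambda\Big(1-\frac1{\rho_{i-1}}\Big)\le\frac\lambda4\,\rho_{i-1}.$$
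So $1<\rho_i<4(\lambda/4)^i$ for all $i<m$, and the choice of $t$ forces $m\le t$.

Inequality (4) also gives $a_{i+1}<4a_i$, so $a_m\le4^{t-1}x_1$. The failure of (2) in phase $L$ now yields $x_L<\beta a_m<4^tx_1$. This contradicts the choice of $L$.

Consequently, each slot either closes by passing (2) or receives a pinned holder by phase $L$. In the first case the lemma holds by (2). In the second case $j(s)=J$, and $x_J\ge4x_L\ge\beta w(s)$. ∎

### 2.4 Proof of Lemma 2.3

The set $S$ covers only items owned by its own elements, and each loose block contributes at most one such item. Therefore
$$f_S(S)\le w(S\cap A)+w(S\cap P)+bx_J.\tag{5}$$

Just after an element $e\in A\cup P$ is offered, it lies in $\operatorname{span}(H_{\ge\pi(e)})$. By Lemma 1.1(a), this remains true at the end. In particular, $H\cap P$ spans $P$, so $|S\cap P|\le|H\cap P|$. Together with the hypothesis on $S$, this gives
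$$|P|-b\le|S\cap P|\le|H\cap P|\le|P|.\tag{6}$$

Apply Lemma 1.1(b) to $I=S\cap(A\cup P)$ with $\theta=\pi$:
$$w(S\cap A)+2x_J|S\cap P|\le w(H\cap A)+2x_J|H\cap P|.$$
By (6), it follows that $w(S\cap A)\le w(H\cap A)+2bx_J$. Also by (6),
$$w(S\cap P)\le w(P)\le w(H\cap P)+bx_J.$$
Substituting both bounds into (5) proves the lemma, since $w(H)=\sum_sw(s)$. ∎

### 2.5 Proof of Lemma 2.4

We find a basis that collects the terms $x_{j(s)}$, and a small independent set that collects nearly all of the terms $c(s)$.

**The basis.** Put $V_{J+1}=\{0\}$ and $k_{J+1}=0$. Exactly $k_j-k_{j+1}$ slots close in phase $j$.

Of the $3k$ elements of $B_j$, at most $k$ lie in $S$ and at most $k$ ever become holders. At least $k\ge k_j$ elements remain. By Step 1, any $k_j$ of them are independent, so they span $V_j$. Choose among them a set $O_j$ that is a basis of $V_j$ modulo $V_{j+1}$.

Then $O'=\bigcup_jO_j$ is a basis of $\mathbb F_q^k$, and
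$$w(O')=\sum_j(k_j-k_{j+1})x_j=\sum_sx_{j(s)}.$$

**The small set.** Call phase $j$ *wide* if $k_j\ge2b$. Let $C$ consist of the top member of each nonempty side of each chain from a wide phase. Then $|C|\le2b$, and $C$ covers the items of all members of these chains.

The set $C$ is independent. Indeed, list it in query order. A member from phase $j$ has fewer than $2b\le k_j$ predecessors in this list, so by Step 1 it lies outside their span.

A phase that is not wide has fewer than $2b$ open slots, so it installs fewer than $2b$ holders. Hence, among the items owned by elements of $A$ that were ever holders, $C$ covers weight at least
$$\sum_sc(s)-2bJx_J.$$

**Combining them.** Extend $C$ to a basis $O$ using elements of $O'$. At most $2b$ elements of $O'$ are left out. No element of $O'$ lies in $S$ or was ever a holder. So the items owned by elements of $O'$ are distinct from each other and from the items just counted. Thus
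$$f_S(O)\ge\sum_sc(s)-2bJx_J+w(O')-2bx_J,$$
as required. ∎

## 3 Two queries per element for GSM

We now turn to incremental algorithms. We first show that the leading constant in the count $2n$ of [1] cannot be reduced for them. We then improve the ratio at that count.

### 3.1 The lower bound

The idea is that an element evaluated in only one nonempty context may have a large value that this context cancels. Singleton queries prevent this, but they do not reveal which elements are duplicates of each other.

**Theorem 3.1.** *Let $n\ge2k\ge2$. For every deterministic incremental algorithm with at most $2n-4k$ queries, there is a nonnegative submodular function on which its output under the size constraint $k$ has value at most $1$, while $\mathrm{OPT}\ge k$.*

*Proof.* Answer $1$ to every query. This agrees with $g(X)=\mathbf 1[X\ne\emptyset]$. Let $S$ be the output.

Write each query as $Q+e$, where $e\notin Q$ and $Q$ is empty or an earlier query. We say that this query *adds* $e$ and has parent $Q$. The queries then form a tree rooted at $\emptyset$. Let $Y$ be the set of elements that are queried as singletons.

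*Case 1: some $e\notin Y\cup S$ is added at most once.* If $e$ is never added, let $f(X)=g(X)+k\cdot\mathbf 1[e\in X]$. Otherwise $e$ is added to exactly one set $Q$, which is nonempty. Choose $u\in Q$ and let
$$f(X)=g(X)+k\cdot\mathbf 1[e\in X,\ u\notin X].$$
The new term is a directed cut function, so $f$ is nonnegative and submodular. Every query containing $e$ lies in the subtree of $Q+e$, and therefore contains $u$.

With either definition, $f$ agrees with all answers, $f(S)\le1$, and $f(\{e\})>k$.

*Case 2: every element outside $Y\cup S$ is added at least twice.* These elements use at least $2(n-|Y|-k)$ queries, and the singletons use at least $|Y|$ more. So the number of queries that add an element of $Y$ to a nonempty set is at most
$$2n-4k-2(n-|Y|-k)-|Y|=|Y|-2k.$$

For each such query, join the added element to the first element added on the path from the root to that query. This defines a graph on $Y$ with at least $2k$ components. For every query $Q$, the set $Q\cap Y$ is nonempty and lies within one component.

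Choose components $Y_1,\dots,Y_k$ that avoid $S$, and let $Y_0$ be the rest of $Y$. Let $f(X)$ be the number of sets among $Y_0,\dots,Y_k$ that $X$ meets. This coverage function has value $1$ on every query, and $f(S)\le1$. A set with one element from each of $Y_1,\dots,Y_k$ has value $k$. ∎

### 3.2 An algorithm with ratio 1/8

**Description of the algorithm.** For $i=1,2$, copy $i$ keeps a set $A_i$ and an independent subset $H_i\subseteq A_i$. All four sets start empty. Each element $e$ is processed once, as follows.

1. For $i=1,2$, compute $g_i(e)=f(e\mid A_i)$.
2. Let $\tau_i(e)=0$ if $H_i+e$ is independent. Otherwise, let $\tau_i(e)$ be the least weight of an element of $H_i$ in the circuit of $H_i+e$.
3. Copy $i$ *bids* if $g_i(e)\ge2\tau_i(e)$. If neither copy bids, discard $e$.
4. Otherwise, let $i$ be a bidder with the largest gain. Set $w(e)=g_i(e)$ and add $e$ to $A_i$ and $H_i$. If this creates a circuit in $H_i$, remove the element that defined $\tau_i(e)$ from $H_i$.

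At the end, return whichever of $H_1,H_2$ has the larger weight.

**Theorem 3.2.** *This algorithm is incremental, makes at most $2n$ value queries, and is a $1/8$ approximation for GSM.*

*Proof.* Each $A_i$ is empty or an earlier query. So Step 1 costs two incremental queries per element, and no other step makes a query.

An element accepted by copy $i$ raises $w(A_i)$ by $w(e)$ and raises $w(H_i)$ by $w(e)-\tau_i(e)\ge w(e)/2$. By telescoping and submodularity, the final sets satisfy
$$f(A_i)=w(A_i)\le2w(H_i),\qquad f(H_i)\ge w(H_i).$$

Let $O$ be optimal. Put $\theta_i(e)=w(e)$ if $e\in A_i$, and $\theta_i(e)=\tau_i(e)$ otherwise. Suppose that $\theta_i(e)>0$. Then, just after $e$ is processed, it is spanned by the elements of $H_i$ of weight at least $\theta_i(e)$. Lemma 1.1, with the weights as priorities, gives $\theta_i(O)\le w(H_i)$.

Next, every element $e$ satisfies
$$\sum_{i:\,e\notin A_i}g_i(e)\le2\theta_1(e)+2\theta_2(e).$$
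This is immediate if neither copy bids. Suppose that copy 1 takes $e$. Then either copy 2 did not bid and $g_2(e)<2\theta_2(e)$, or it lost the comparison and $g_2(e)\le g_1(e)=\theta_1(e)$. The case in which copy 2 takes $e$ is symmetric.

Since $A_1\cap A_2=\emptyset$, nonnegativity and submodularity give
$$\begin{aligned}
f(O)&\le f(O\cup A_1)+f(O\cup A_2)\\
&\le\sum_{i=1,2}\Big(f(A_i)+\sum_{e\in O\setminus A_i}g_i(e)\Big)\\
&\le4\big(w(H_1)+w(H_2)\big).
\end{aligned}$$
The returned set has value at least $\max_iw(H_i)\ge f(O)/8$. ∎

## 4 Conclusion

For deterministic algorithms with one gain query per element, $1/4$ is the exact answer for MSM on general matroids. For deterministic incremental algorithms, $2n-O(1)$ queries are necessary for any fixed positive ratio for GSM, and $2n$ queries suffice for $1/8$.

Our lower bounds use both determinism and the form of the queries. An unrestricted value query can test many new elements at once, and we do not know whether $n$ such queries allow a deterministic ratio above $1/4$ on every matroid. We also leave open whether $1/8$ is optimal with two gain queries per element, and whether the ratio $1/(4p)$ of [1] for $p$-matchoids is optimal with one when $p\ge2$.
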